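# False rigidity in smooth motions: sharp limits for the a contrario rigidity criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The rigidity criterion of Moisan and Stival rests on the fact that $n$ independent random matches fit an epipolar geometry within $\alpha$ with probability $O(\alpha^{n-7})$. We determine how much of this guarantee survives when the matches are sampled from a smooth non-rigid motion. For almost every smooth motion, and for fundamental matrices whose condition number is below a fixed, large enough bound, the order $\alpha^{n-7}$ as $\alpha\to0$ is exact for $8\le n\le13$ and false for every $n\ge14$. In the same setting, the worst generic exponent for $n\ge14$ is $\min\{(7n-15)/12,\,(5n-7)/9\}$. With no restriction on the matrix, the largest part of almost every smooth motion that fits one epipolar geometry has area between $c\alpha^{2/3}$ and $C\alpha^{5/9}$, and the exponent $5/9$ is attained on an open set of motions. Consequently the criterion finds very meaningful rigid sets in large samples of almost every smooth motion. Its guarantee is restored by replacing $\alpha$ with $C\alpha^{5/9}$, where $C$ depends on the motion, and no larger exponent works.

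**keywords:** rigidity detection, fundamental matrix, non-rigid motion, number of false alarms, simple singularities.

## 1 Introduction

Two views of a rigid scene satisfy the epipolar constraint, so it is natural to regard a good epipolar fit as evidence of rigidity. Moisan and Stival [14] made this evidence quantitative with the a contrario method of [5]. They bound the expected number of sets that would fit equally well if the points of the two images were independent and uniform. The resulting criterion drives the ORSA algorithm [13, 14].

Rejecting independence does not establish rigidity, however. Matches on a flag or a water surface are neither independent nor rigid. We ask how far the guarantee of [14] can be extended to such data. Some deformations must be set aside, since even an affine deformation of space satisfies an epipolar constraint exactly [10]. We therefore consider *generic* smooth motions.

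Related effects have been studied in practice. Tran et al. [16] observe that matches on a deforming surface lie near an affine subspace on the scale of the outliers. VSAC [9] discounts dependent inliers when deciding whether a model is accidental. Cirauqui-Viloria [4] analyses, in a linearized model, which displacements remain visible after a static reconstruction has been adjusted. To our knowledge, no false alarm exponent for a smooth non-rigid background was known.

We find that the exponent of [14] remains correct up to thirteen matches, for matrices of bounded condition number, and that it fails from fourteen on. We compute the worst generic exponent for every number of matches. We also show that, over all fundamental matrices, each additional match can be credited with a factor of order $\alpha^{5/9}$, and in general with no more.

These exponents have a geometric origin. The points where a motion agrees with a given fundamental matrix form a curve, and approximate agreement holds on an unusually large region around each singular point of this curve. With seven free parameters, singularities up to Arnold's type $E_7$ occur stably.

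The idea that generic singularities compete to set an exponent comes from Berry's work on twinkling [3]. Uniform estimates near simple singularities go back to Duistermaat [6] and Karpushkin [11], and our induction on scales follows the pattern of [6]. The genericity argument is of the kind used in [15]. The main new tool is a covering estimate for families of curves, with a matching lower bound, which measures how often a random sample lies near *some* member of the family.

Section 2 gives the definitions and the facts we need about singularities. Section 3 states and discusses the results. The upper bounds are proved in Section 4 and the lower bounds in Section 5. The genericity lemma is proved in the Appendix.

## 2 Epipolar geometry of a smooth motion

### 2.1 Measuring rigidity

The image domains $I,I'\subset\mathbb R^2$ are compact and convex, with non-empty interiors. Write $\hat x=(x,1)^T$. For a $3\times3$ matrix $F$ of rank 2, the error of a match $(x,y)$ is
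$$d_F(x,y)=\frac{2D'}{A'}\,\frac{|\hat y^TF\hat x|}{|(F\hat x)_{12}|}.$$
Here $D'$ and $A'$ are the diameter and area of $I'$, the subscript keeps the first two coordinates, and $d_F=\infty$ if the denominator vanishes.

Suppose that seven matches give independent equations $\hat y^TF\hat x=0$, and that $\det$ is not identically zero on the pencil of solutions. Their *7-point matrices* are the rank 2 members of this pencil. There are at most three, up to scale.

**Definition 1** ([14]). *A set of matches is $\alpha$-rigid if seven of them have a 7-point matrix $F$ with $d_F\le\alpha$ on the whole set.*

For independent uniform points, $n$ matches are $\alpha$-rigid with probability at most $3\binom n7\alpha^{n-7}$. An $\alpha$-rigid subset of size $k$ is rated in [14] by
$$\varepsilon_2(\alpha,n,k)=3(n-7)\binom nk\binom k7\alpha^{k-7}.\tag{1}$$

### 2.2 Smooth motions

**Definition 2.** *A motion is a $C^\infty$ map $\varphi:\mathbb R^2\to\mathbb R^2$ sending $I$ into the interior of $I'$. A sample of $\varphi$ is a set of matches $(x_i,\varphi(x_i))$, $i=1,\dots,n$, with the $x_i$ independent and uniform in $I$.*

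Two motions are close if a prescribed finite number of their derivatives are uniformly close on $I$. A property holds for *almost every motion* if, for every $\varphi_0$, it holds for $\varphi_0+P$ for Lebesgue almost every polynomial map $P$ of degree at most 400 such that $\varphi_0+P$ is a motion. This is prevalence in the sense of [8], and it implies density. The degree only needs to be large enough for interpolation.

We put
$$f_F(x)=\widehat{\varphi(x)}^{\,T}F\hat x .$$
For $\|F\|=1$ we have $|f_F(x)|\le C\,d_F(x,\varphi(x))$ on $I$. The reverse inequality holds, with another constant, wherever $(F\hat x)_{12}$ stays away from zero.

A *singular point* of a function $f$ is a point where $f=0$ and $\nabla f=0$. A singular point of $f_F$ is *ordinary* if $(F\hat x)_{12}\ne0$.

Throughout, $c$ and $C$ are positive constants that do not depend on $\alpha$ or on the scales $r,s,t$ used in the proofs. They may depend on $\varphi$.

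### 2.3 Simple singularities

Two germs have the same *type* if they differ by a change of coordinates and a non-vanishing factor. We need the following *simple* types $X$, with normal forms $g_X(z)$, $z=(u,v)$.

| $X$ | $g_X$ | $h$ | $hw_1,\dots,hw_\mu$ |
|---|---|---|---|
| $A_k$ | $u^2\pm v^{k+1}$ | $k+1$ | $2,3,\dots,k+1$ |
| $D_k$ | $u^2v\pm v^{k-1}$ | $2k-2$ | $2,4,\dots,2k-2$, and $k$ |
| $E_6$ | $u^3\pm v^4$ | 12 | $2,5,6,8,9,12$ |
| $E_7$ | $u^3+uv^3$ | 18 | $2,6,8,10,12,14,18$ |

Let $\mathcal E$ be the ring of smooth germs and $\mathfrak m$ its maximal ideal. The subscript $\mu$ of a type is the dimension of its local algebra $\mathcal E/(g_X,\nabla g_X)$. Take a monomial basis $b_1,\dots,b_\mu$ of this algebra, which includes $1$, and set
$$G_X(z,\lambda)=g_X(z)+\sum_i\lambda_ib_i(z).$$
There are weights $a_1,a_2>0$ with $a_1+a_2=\frac12+\frac1h$ such that
$$G_X(\delta_sz,\delta_s\lambda)=s\,G_X(z,\lambda),\qquad \delta_sz=(s^{a_1}u,s^{a_2}v),\quad\delta_s\lambda=(s^{w_i}\lambda_i)_i.\tag{2}$$

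We use three classical facts [1, 2, 7, 12].

**(S1) Classification.** Among the 20-jets of germs in $\mathfrak m^2$, a simple type with $\mu\le7$ is a finite union of orbits of codimension $\mu-1$, and the jet determines the type. The remaining jets form a semialgebraic set of codimension 7. The tangent space to the orbit of $f$ is $(f)+\mathfrak m\cdot(\nabla f)$.

**(S2) Normal form.** If a smooth family $f(x,\theta)$ has a singular point of type $X$ at $(x_0,\theta_0)$, then locally
$$f(x,\theta)=U(x,\theta)\,G_X\big(Z(x,\theta),\Lambda(\theta)\big).\tag{3}$$
All maps are smooth, $U\neq0$, $Z(\cdot,\theta)$ is a diffeomorphism, $Z(x_0,\theta_0)=0$ and $\Lambda(\theta_0)=0$.

**(S3) Adjacency.** For $\lambda\ne0$, the singular points of $G_X(\cdot,\lambda)$ are simple. Their types are *below* $X$, meaning that their Dynkin diagrams are proper subdiagrams of that of $X$. In particular they have smaller $\mu$ and smaller $h$.

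**Definition 3.** *Let $x_1,\dots,x_N$ be the singular points of $f(\cdot,\theta_0)$, all simple, with maps $Z_j,\Lambda_j$ as in (3). The family is versal at $\theta_0$ if $(\Lambda_1,\dots,\Lambda_N)$ is a submersion there.*

*It is pointed versal if there is a smooth zero $e(\theta)$ of $f(\cdot,\theta)$ with $e(\theta_0)=x_1$ such that $(Z_1(e(\theta),\theta),\Lambda_1,\dots,\Lambda_N)$ is a submersion into the manifold $\{G_{X_1}=0\}\times\mathbb R^{\mu_2+\dots+\mu_N}$.*

Differentiating (3) shows that $d\Lambda(\xi)=0$ implies $\partial_\xi f\in(f,\nabla f)$. A family is therefore versal as soon as its derivatives $\partial_\xi f$ span the direct sum of the local algebras. In particular $G_X$ is versal at every $\lambda$: by induction on the weighted degree, the $b_i$ span the polynomials modulo $\nabla_zG_X(\cdot,\lambda)$.

Finally, put $\gamma_X=a_1+a_2$, except that for convenience $\gamma_{A_1}=9/10$. Then
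$$a:=\max(a_1,a_2)<\gamma_X\le a_1+a_2,\qquad\gamma_X<1,$$
and types below $X$ have larger $\gamma$. Define
$$\sigma_X=\sum_i\min(w_i,\gamma_X),\qquad m_X=\frac{\sigma_X}{1-\gamma_X}.$$

| | $A_1$ | $A_2$ | $A_3$ | $A_4$ | $A_5$ | $A_6$ | $A_7$ | $D_4$ | $D_5$ | $D_6$ | $D_7$ | $E_6$ | $E_7$ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\gamma$ | 9/10 | 5/6 | 3/4 | 7/10 | 2/3 | 9/14 | 5/8 | 2/3 | 5/8 | 3/5 | 7/12 | 7/12 | 5/9 |
| $\sigma$ | 9/10 | 3/2 | 2 | 12/5 | 17/6 | 45/14 | 29/8 | 7/3 | 21/8 | 3 | 10/3 | 17/6 | 28/9 |
| $m_X$ | 9 | 9 | 8 | 8 | 17/2 | 9 | 29/3 | 7 | 7 | 15/2 | 8 | 34/5 | 7 |

*Table 1: Exponents of the types with $\mu\le7$.*

## 3 Limits of rigidity detection

### 3.1 Checking rigidity

Let $\mathcal F_K$ be the compact set of rank 2 matrices of norm one whose two non-zero singular values have ratio at most $K$. For a sample of size $n\ge8$, define:

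- $p_n(\alpha)$, the probability that the sample is $\alpha$-rigid with a 7-point matrix in $\mathcal F_K$;
- $q_n(\alpha)$, the probability that some $F\in\mathcal F_K$ has $d_F\le\alpha$ on the sample.

Thus $p_n\le q_n$. Set
$$E(n)=\min\Big\{\frac{7n-15}{12},\ \frac{5n-7}{9}\Big\}.$$

**Proposition 1.** *For almost every motion, every large enough $K$ and every $\eta>0$, the following bounds hold for small $\alpha$, with constants depending on $\varphi,K,n,\eta$:*
$$\begin{aligned}
c\,\alpha^{n-7}&\le p_n\le q_n\le C\alpha^{n-7}&&(8\le n\le13),\\
c\,\alpha^{7}\log(1/\alpha)&\le p_n\le q_n\le C\alpha^{E(n)-\eta}&&(n=14),\\
c\,\alpha^{(2n-7)/3}&\le p_n\le q_n\le C\alpha^{E(n)-\eta}&&(n\ge15).
\end{aligned}$$
*There is a non-empty open set $\mathcal O$ of motions such that, for almost every motion in $\mathcal O$ and large enough $K$, one has $p_n\ge c\,\alpha^{E(n)}$ for each $n\ge14$.*

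Since $(2n-7)/3<n-7$ for $n\ge15$, the order $\alpha^{n-7}$ holds exactly when $n\le13$. For larger $n$ the exponent $E(n)$ cannot be improved. It comes from $E_6$ for $14\le n\le17$ and from $E_7$ for $n\ge17$.

### 3.2 The case of outliers

We now allow all fundamental matrices. The largest proportion of the image explained by one of them is
$$\rho(\alpha)=\sup_{\operatorname{rank}F=2}\frac{|\{x\in I:\ d_F(x,\varphi(x))\le\alpha\}|}{|I|}.$$
For independent uniform matches, the corresponding proportion is at most $\alpha$.

**Proposition 2.** *For small $\alpha$:*

*(a) every motion whose differential is invertible at some interior point of $I$ has $\rho(\alpha)\ge c\,\alpha^{2/3}$;*

*(b) almost every motion has $\rho(\alpha)\le C\alpha^{5/9}$;*

*(c) every motion in $\mathcal O$ has $\rho(\alpha)\ge c\,\alpha^{5/9}$.*

Call a criterion *valid for $\varphi$* if, for all $n$ and $\varepsilon$, the expected number of subsets of a sample that it rates at most $\varepsilon$ is at most $\varepsilon$. This is the guarantee of [14], with $\varphi$ in place of the uniform background.

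**Proposition 3.** *(a) For almost every motion there is $c>0$ such that, with probability tending to one as $n\to\infty$, a sample contains a rigid set with $\varepsilon_2\le2^{-cn}$.*

*(b) For almost every motion there is $C$ such that the criterion $\varepsilon_2(C\alpha^{5/9},n,k)$ is valid.*

*(c) For almost every motion in $\mathcal O$, no criterion $\varepsilon_2(C\alpha^{g},n,k)$ with $g>5/9$ is valid, even if $C$ may depend on $n$ and $k$.*

### 3.3 A few remarks

These results do not contradict [14], whose background model is different. They show how far its guarantee can be strengthened.

Proposition 2(c) concerns the data themselves. Moving each match of the region in question by $O(\alpha)$ puts it exactly on its epipolar line. At accuracy $\alpha$, a motion in $\mathcal O$ thus produces observations that could also come from a scene with an exactly epipolar part of proportion $c\alpha^{5/9}$, whatever test is used.

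The upper bounds of Proposition 1 remain true if the points are displaced arbitrarily by $O(\alpha)$, because the proof only uses $|f_F(x_i)|\le C\alpha$. Its lower bounds obviously persist when the restriction to $\mathcal F_K$ is removed. We do not know whether its upper bounds do.

The constant in Proposition 3(b) has to depend on $\varphi$, since a generic motion can be arbitrarily close to a rigid one.

## 4 Upper bounds

### 4.1 Generic motions

**Lemma 1.** *Almost every motion has the following properties.*

*(i) If $F$ has rank 2, the singular points of $f_F$ are finitely many and simple, with $\mu\le7$. The seven-parameter family $(f_F)$ is versal or pointed versal at $F$. In the pointed case, the distinguished point is not ordinary.*

*(ii) If $F$ has rank 1, the singular points of $f_F$ are simple, with $\gamma\ge5/9$.*

*(iii) If $F$ has rank 2 and $F'$ is not proportional to $F$, then $f_F$ and $f_{F'}$ do not vanish on a common smooth arc.*

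*(iv) The differential $d\varphi$ is invertible at some interior point of $I$.*

The proof is in the Appendix.

### 4.2 Covering a family of curves

Let $f(x,\theta)$ be smooth near $\Omega\times\Theta$, where $\Omega\subset\mathbb R^2$ and $\Theta\subset\mathbb R^d$ are compact. For an accuracy $\alpha$ and a set $B\subset\Theta$, put
$$T(B)=\{x\in\Omega:\ |f(x,\theta)|\le\alpha\text{ for some }\theta\in B\}.$$
Given a constant $C$, we call $B$ a *$t$-cell* if its diameter is at most $t$ and the $t$-neighbourhood of $T(B)$ has area at most $Ct$.

**Definition 4.** *Let $0<\gamma<1$ and $0<\beta\le m$. The family is $(\gamma,m,\beta)$-controlled if there is $C$ with the following property. For every $\alpha\in(0,1]$ there is a function $\omega:\Theta\to[\alpha,1]$ such that, for all $t\in[\alpha,1]$:*

*(C1) $\omega\le C\alpha^\gamma$;*

*(C2) $\{\omega\le t\}$ is covered by at most $Ct^{-d}$ $t$-cells;*

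*(C3) $\{t/2<\omega\le t\}$ is covered by at most $Ct^{-d-m}\alpha^\beta$ $t$-cells.*

Taking $t=\omega(\theta)$ in (C2) gives
$$|\{x\in\Omega:|f(x,\theta)|\le\alpha\}|\le C\alpha^\gamma\quad\text{uniformly in }\theta.\tag{4}$$

Constant factors in $\alpha$ or $t$ are harmless in this definition. A set of diameter $Ct$ splits into boundedly many sets of diameter $t$. By a covering argument, the $Ct$-neighbourhood of a set has area comparable to its $t$-neighbourhood. The area condition is automatic when $t$ is bounded below, and all conditions are automatic when $\alpha$ is.

We also use a consequence of the implicit function theorem. If a family has no singular point in $\Omega\times\Theta$, then for $t\le1$, uniformly in $\theta$,
$$\text{the $t$-neighbourhood of }\{x\in\Omega:|f(x,\theta)|\le\eta\}\text{ has area }O(\eta+t).\tag{5}$$

Write $[z]=\max(|u|^{1/a_1},|v|^{1/a_2})$ and $[\lambda]=\max_i|\lambda_i|^{1/w_i}$. Unless stated otherwise, $G_X$ is considered on $\{[z]\le1\}\times\{[\lambda]\le1\}$.

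**Lemma 2.** *Suppose that $f$ is versal or pointed versal at each $\theta\in\Theta$, and that $G_X$ is $(\gamma,m,\beta)$-controlled for every type $X$ that occurs. Then $f$ is $(\gamma,m,\beta)$-controlled.*

**Proof.** By compactness it is enough to work near one parameter $\theta_0$. Choose small neighbourhoods $\Omega_j$ of its singular points on which (3) holds.

In the versal case, use coordinates $\theta=(\lambda^1,\dots,\lambda^N,\tau)$ with $\lambda^j=\Lambda_j(\theta)$. Let $\omega_j$ be the function attached to $G_{X_j}$ at accuracy $C\alpha$, where $C$ absorbs the factor $U$. Put
$$\omega(\theta)=\max\big(\alpha,\omega_1(\lambda^1),\dots,\omega_N(\lambda^N)\big).$$
Let $B$ be a product of $t$-cells $B_j$ and of a cube of side $t$ in $\tau$, and fix $\theta_B\in B$. Outside the $\Omega_j$, the set $T(B)$ lies in $\{|f(\cdot,\theta_B)|\le Ct\}$, and (5) applies. If $x\in T(B)\cap\Omega_j$, then $Z_j(x,\theta_B)$ is within $Ct$ of $T(B_j)$. Hence $B$ is a union of boundedly many $t$-cells.

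Condition (C1) is clear, and (C2) follows by multiplying the numbers of cells. For $t<2\alpha$, (C3) follows from (C2), because $\beta\le m$. For $t\ge2\alpha$, some $\omega_j$ lies in $(t/2,t]$, and we use (C3) for that factor and (C2) for the others.

In the pointed case the coordinates are $(z,\lambda^1,\dots,\lambda^N,\tau)$, subject to $G_{X_1}(z,\lambda^1)=0$. The dimension $d$ is then one more than the dimension of $(\lambda^1,\dots,\lambda^N,\tau)$. If $\lambda^1\in B_1$, then $z\in T(B_1)$. Since $B_1$ is a $t$-cell, $T(B_1)$ is covered by $O(1/t)$ squares of side $t$. Subdividing according to these squares supplies the one extra factor $1/t$ that is allowed, and the rest of the argument is unchanged. $\square$

**Lemma 3.** *Let $0<\beta\le m$. Suppose that $\beta<\gamma_Ym+\sigma_Y$ for $Y=X$ and for all $Y$ below $X$. Then $G_X$ is $(\gamma_X,m,\beta)$-controlled.*

**Proof.** We argue by induction on $\mu$ and drop the subscript $X$. Choose $H\ge1$ such that $\nabla_zG\ne0$ when $\frac12\le[z]\le1$ and $[\lambda]\le1/H$. By (S3), the induction hypothesis and Lemma 2, $G$ is $(\gamma,m,\beta)$-controlled on
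$$\Omega^*\times\Theta^*=\{[z]\le H\}\times\{\tfrac12\le[\lambda]\le1\}.$$
For $A_1$ there is no singular point there, which starts the induction. Let $\omega^*_{\alpha'}$ be the corresponding function at accuracy $\alpha'$.

*The function $\omega$.* On the shell $s/2<[\lambda]\le s$, with $s\in[\alpha,1]$ dyadic, put
$$\omega(\lambda)=s^\gamma\,\omega^*_{\alpha/s}(\delta_s^{-1}\lambda).$$
Put $\omega=\alpha^\gamma$ on the remaining parameters. Then $\alpha\le\omega\le1$ and (C1) holds.

*The cells.* Fix $t\in[\alpha,1]$ and let $s_0=t^{1/\gamma}$. The set $\{\omega\le t\}$ is covered by the shells with $s\ge\max(\alpha,s_0)$ and, only when $s_0\ge\alpha$, by the core $\{[\lambda]\le s_0\}$.

Consider such a shell and put $t'=t/s^\gamma\le1$. We may assume $t'\ge\alpha/s$, since otherwise $\omega>t$ on the shell. Take a $t'$-cell $B^*\subset\Theta^*$ at accuracy $\alpha/s$. In coordinate $i$, the set $\delta_sB^*$ has width at most $ts^{w_i-\gamma}$. With $L=1+\log(1/s)$, cut it into pieces of widths at most
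$$\frac{t}{\mu L}\min(1,s^{w_i-\gamma}).\tag{6}$$
The number of pieces is at most
$$CL^\mu\prod_{w_i<\gamma}s^{w_i-\gamma}=CL^\mu s^{\sigma-\mu\gamma}.\tag{7}$$

We claim that each piece $B$ is a $t$-cell. Its diameter is at most $t$. The part of $T(B)$ with $[z]\le Hs$ lies in $\delta_sT(B^*)$. Since $ts^{-a}\le t'$, its $t$-neighbourhood has area at most $Cs^{a_1+a_2}t'\le Ct$.

The rest of $T(B)$ lies in $O(L)$ annuli $r/2\le[z]\le r$, with $r$ dyadic and $Hs<r\le1$. On such an annulus $|b_i|\le r^{1-w_i}$. By (6), $G(z,\cdot)$ therefore varies by at most $tr^{1-\gamma}/L$ on $B$. Rescale by $\delta_r^{-1}$ and apply (5). The $t$-neighbourhood of this part of $T(B)$ has area at most
$$Cr^\gamma\Big(\frac\alpha r+\frac{tr^{-\gamma}}L+tr^{-a}\Big).$$
As $a<\gamma<1$, the sum over $r$ is $O(\alpha s^{\gamma-1}+t)$. This is $O(t)$ because $t'\ge\alpha/s$, and the claim follows.

The same argument applies to the core, with $s=s_0$, $t'=1$ and $B^*=\{[\lambda]\le1\}$. The core is thus covered by $Ct^{-\mu}L^\mu s_0^\sigma$ cells.

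*Counting.* By (7) and (C2) on $\Theta^*$, the shells contribute to $\{\omega\le t\}$ at most
$$C\sum_s(t')^{-\mu}L^\mu s^{\sigma-\mu\gamma}=Ct^{-\mu}\sum_sL^\mu s^\sigma\le Ct^{-\mu}$$
cells. The core obeys the same bound, which proves (C2).

Likewise, the shells contribute to $\{t/2<\omega\le t\}$ at most
$$C\sum_s(t')^{-\mu-m}(\alpha/s)^\beta L^\mu s^{\sigma-\mu\gamma}=Ct^{-\mu-m}\alpha^\beta\sum_sL^\mu s^{\gamma m+\sigma-\beta}$$
cells, and the sum is bounded. If this level set is non-empty, (C1) gives $s_0\le C\alpha$. The core then contributes at most $Ct^{-\mu-m}L^\mu s_0^{\gamma m+\sigma}\le Ct^{-\mu-m}\alpha^\beta$ cells. This proves (C3). $\square$

### 4.3 Application to rigid sets

**Proof of the upper bounds in Proposition 1.** Suppose that $0<\beta\le m$ and that $\beta<\gamma_Xm+\sigma_X$ for all types in Table 1. By Lemmas 1–3, the family $(f_F)$ is controlled on each of finitely many charts covering $\mathcal F_K$.

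If some $F\in\mathcal F_K$ fits the sample, then $|f_F(x_i)|\le C\alpha$ for all $i$. The matrix $F$ belongs to a cell $B$ given by (C3), at accuracy $C\alpha$, for some dyadic $t$. All the $x_i$ then lie in $T(B)$, an event of probability at most $(Ct)^n$. Hence
$$q_n(\alpha)\le C\alpha^\beta\sum_{t\text{ dyadic},\ \alpha\le t\le1}t^{\,n-7-m}.\tag{8}$$

Now $\gamma_Xm+\sigma_X=m-(1-\gamma_X)(m-m_X)$. Every $m_X$ exceeds $13/2$, so we may take $m=\beta=13/2$. For $n\le13$, (8) gives $q_n\le C\alpha^{n-7}$.

For $n\ge14$, take $m=n-7$. Among the types other than $E_7$, the type $E_6$ minimizes both $\gamma_X$ and $m_X$. The minimum of $\gamma_Xm+\sigma_X$ is therefore reached at $E_6$ or $E_7$, and it equals $E(n)<m$. Then (8) gives $q_n\le C\alpha^\beta\log(1/\alpha)$ for every $\beta<E(n)$. $\square$

**Proof of Proposition 2(b).** With $m=\beta=1/2$, Lemma 3 applies to every simple type. So each $G_X$ satisfies (4) with exponent $\gamma_X$.

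The matrices of norm one and rank at most 2 form a compact set. Let $F_0$ be one of them and let $x_0\in I$. If $x_0$ is not a singular point of $f_{F_0}$, then $\{|f_F|\le C\alpha\}$ has area $O(\alpha)$ near $x_0$, uniformly for $F$ near $F_0$. If it is singular, Lemma 1(i)–(ii), (3) and (4) give $O(\alpha^{5/9})$. A finite cover concludes the proof. $\square$

**Proof of Proposition 3(b).** Enlarge $C$ so that $\rho(\alpha)\le C\alpha^{5/9}$ for all $\alpha>0$. Condition on seven matches and take one of their 7-point matrices. Each other match has error at most $\alpha$ with probability at most $\rho(\alpha)$, independently of the rest. The counting of [14] now shows that each of the $n-7$ sizes $k$ contributes at most $\varepsilon/(n-7)$ expected false alarms. $\square$

## 5 Lower bounds

### 5.1 Rigidity to second order

**Proof of Proposition 2(a).** Affine changes of coordinates preserve the rank of $F$. We may thus assume that the given point is $0$ and that
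$$\varphi(x)=x+Q(x)+O(|x|^3),$$
with $Q$ quadratic. The cubic form $\det(x,Q(x))$ vanishes on a real line $\{l=0\}$. (This is a *characteristic direction* in the classical theory of point transformations.) The quadratic form $l(Q(x))$ vanishes on that line, so $l(Q(x))=l(x)l_1(x)$ for a linear form $l_1$. Define $F$ by
$$\hat y^TF\hat x=l(y)-l(x)\big(1+l_1(y)\big).$$
This matrix has rank 2 and $(F\hat0)_{12}\ne0$. Moreover $f_F(x)=O(|x|^3)$. Hence $d_F\le\alpha$ on a disc of radius $c\alpha^{1/3}$. $\square$

For a motion satisfying Lemma 1, this singular point has type $D_k$ or $E_k$, and its map $\Lambda$ is a submersion. Adding a small generic cubic form to $g_X$ produces type $D_4$. By (S2) applied to this deformation, $G_X(\cdot,\lambda)$ has a $D_4$ point near $0$ for some arbitrarily small $\lambda$. Since $\Lambda$ is open, we obtain the following.

> For almost every motion, some rank 2 matrix has an ordinary $D_4$ point in the interior of $I$. $\qquad(9)$

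### 5.2 An extremal motion

**Proof of Proposition 2(c).** Put the origins inside $I$ and $I'$. Take any $\epsilon\neq0$ and a motion that is given near $0$ by
$$\varphi(u,v)=\big(u+\epsilon u^2,\ v+\epsilon(u^3+uv^3)\big).$$
Let $F_0$ be the matrix of a rectified pair, so that $\hat y^TF_0\hat x=y_2-v$. Then $f_{F_0}=\epsilon(u^3+uv^3)$ has an ordinary $E_7$ point at $0$.

Both epipoles of $F_0$ are $(1,0,0)$. The tangent space to $\{\det=0\}$ at $F_0$ therefore consists of the bilinear forms with no term in $uy_1$. Modulo $f_{F_0}$, the derivatives of $f_F$ thus include
$$1,\quad u,\quad v,\quad u\varphi_2,\quad v\varphi_2,\quad\varphi_1,\quad v\varphi_1 .$$
In the local algebra $\mathcal E/(3u^2+v^3,\,uv^2)$ these become
$$1,\quad u,\quad v,\quad uv,\quad v^2,\quad u-\tfrac\epsilon3v^3,\quad uv-\tfrac\epsilon3v^4,$$
which form a basis.

By (S1), the map sending $(x,F)$ to the jet of $f_F$ at $x$ meets the $E_7$ orbit transversally. A transverse intersection persists under small perturbations. So there is an open set $\mathcal O$ of motions, each having a rank 2 matrix with an ordinary $E_7$ point in the interior of $I$.

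In the coordinates (3) at such a point, $d_F\le\alpha$ on the box $[z]\le c\alpha$. This box has area of order $\alpha^{1/3+2/9}=\alpha^{5/9}$. $\square$

Adding a small multiple of $v^4$ to $u^3+uv^3$ produces type $E_6$. As in (9), almost every motion in $\mathcal O$ therefore also has an ordinary interior $E_6$ point, for some rank 2 matrix.

### 5.3 Counting 7-point matrices

**Lemma 4.** *Let $\varphi$ satisfy Lemma 1. Suppose that a rank 2 matrix $F_0$ has an ordinary singular point of type $X\in\{D_4,E_6,E_7\}$ in the interior of $I$. Then for large enough $K$ there is $s_1>0$ such that*
$$p_n(\alpha)\ge c\sum_{s\text{ dyadic},\ \alpha\le s\le s_1}s^{\sigma_X}\big(\alpha s^{\gamma_X-1}\big)^{n-7}.\tag{10}$$

**Proof.** By Lemma 1(i), the rank 2 matrices near $F_0$, up to scale, have coordinates $\theta=(\lambda,\tau)\in\mathbb R^7$ with $\lambda=\Lambda(\theta)$. Call $\lambda_i$ *heavy* if $w_i>\gamma$, and call all other coordinates *light*. Let $\kappa$ be the number of heavy coordinates. Their monomials are $1$ for $D_4$, and $1,u,v$ for $E_6$ and $E_7$.

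*Choice of seven points.* Choose $z_1,\dots,z_\kappa$ on the regular curve $g_X=1$ such that the matrix $(b_i(z_j))$, with $i$ heavy, is invertible. For $\kappa=3$ this means three non-collinear points.

The curve $f_{F_0}=0$ has a real branch through the singular point. It therefore contains a regular arc in the interior of $I$ on which $(F_0\hat x)_{12}\ne0$. By Lemma 1(iii), no non-zero vector $\xi$ has $\partial_\xi f=0$ on the whole arc. We can thus choose $7-\kappa$ points of the arc at which the matrix of light derivatives of $f$ is invertible.

Let $\lambda^*$ be the parameter with $G_X(\cdot,\lambda^*)=g_X-1$. Fix small neighbourhoods $V$ of $\lambda^*$ and $V_j$ of $z_j$. Let $\mathcal B_s$ be the set of $(x_1,\dots,x_7,\theta)$ such that $f(x_j,\theta)=0$ for all $j$ and:

- $\lambda\in\delta_sV$, and $\tau$ lies in a fixed small ball;
- $Z(x_j,\theta)\in\delta_sV_j$ for $j\le\kappa$;
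- each of the other $x_j$ lies in a fixed small disc around its chosen point of the arc.

If $V$ is small enough, the sets $\mathcal B_s$ are disjoint for dyadic $s$.

*The Jacobian.* Let $J=\det(\partial_{\theta_i}f(x_j,\theta))$. For $j\le\kappa$, put $z=Z(x_j,\theta)$. By (2) and (3),
$$\partial_{\theta_i}f(x_j,\theta)=U\cdot\big(b_i(z)+O(s^{1-a})\big),$$
with $b_i=0$ for the coordinates $\tau$. In these rows the heavy entries are $Us^{1-w_i}(b_i(\delta_s^{-1}z)+o(1))$ as $s\to0$, and the light entries are $O(s^{1-\gamma})$.

The other rows are bounded, and their light block has a bounded inverse. Use them to eliminate the light entries of the first $\kappa$ rows. This changes each heavy entry by $O(s^{1-\gamma})=o(s^{1-w_i})$. Hence, for $s\le s_1$,
$$|J|\ge c\prod_{i\text{ heavy}}s^{1-w_i}\quad\text{on }\mathcal B_s.$$

*The expected number of solutions.* By the co-area formula,
$$\int_{I^7}\#\{\theta:(x,\theta)\in\mathcal B_s\}\,dx=\int d\theta\int\mathbf 1_{\mathcal B_s}\,|J|\prod_{j=1}^7\frac{d\ell(x_j)}{|\nabla f(x_j,\theta)|},$$
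where $\ell$ is arc length on the curve $f(\cdot,\theta)=0$. The parameters $\theta$ fill a volume of order $s^{\sum w_i}$. By (2), each of the first $\kappa$ arcs has measure of order $s^{\gamma-1}$. Each other arc has measure of order one. The integral is therefore at least
$$c\,s^{\sum_iw_i}\prod_{i\text{ heavy}}s^{\gamma-w_i}=c\,s^\sigma.\tag{11}$$

*The remaining matches.* Since $J\neq0$, the seven epipolar equations are independent, and their pencil meets $\{\det=0\}$ transversally at $\theta$. So $\theta$ is a 7-point matrix. In particular, any seven points yield at most three such $\theta$ over all scales.

For such a $\theta$ and $s\ge\alpha$, the set $\{d_F\le\alpha\}$ contains, in the coordinates (3), the set $\{z\in\delta_sV_1:|G_X(z,\lambda)|\le c\alpha\}$. Thus
$$|\{x\in I:d_F(x,\varphi(x))\le\alpha\}|\ge c\,\alpha s^{\gamma-1}.\tag{12}$$
The other $n-7$ matches are independent of the first seven. Combining (11) and (12), summing over $s$ and dividing by three gives (10). $\square$

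**Proof of the lower bounds in Proposition 1.** By (9), Lemma 4 applies with $X=D_4$. The terms of (10) are then $\alpha^{n-7}s^{(14-n)/3}$. For $n\le13$, keep the largest $s$. For $n=14$, keep all the terms, whose number is of order $\log(1/\alpha)$. For $n\ge15$, keep the smallest $s$.

For almost every motion in $\mathcal O$, the lemma also applies with $E_6$ and $E_7$. The smallest $s$ gives $c\,\alpha^{\sigma_X+\gamma_X(n-7)}$. The two exponents are $(7n-15)/12$ and $(5n-7)/9$. $\square$

**Proof of Proposition 3(a) and (c).** For (a), use (11) and (12) with $X=D_4$ and $\alpha\le s<2\alpha$. Fix $\alpha$ small enough that the area in (12) is at least $16\alpha|I|$. With positive probability, seven matches then have a 7-point matrix that explains a proportion at least $16\alpha$ of the image.

Split the first half of the sample into groups of seven. With probability tending to one, some group has such a matrix. Take the first one. By the law of large numbers, with probability tending to one the second half completes this group to an $\alpha$-rigid set of size $k=\lceil6\alpha n\rceil$. Since $\binom nk\le(3n/k)^k$, formula (1) gives
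$$\varepsilon_2\le3n^8\alpha^{-7}2^{-k},$$
which proves (a).

For (c), validity applied with $k=n$ would give $p_n(\alpha)\le C_n\alpha^{g(n-7)}$ for all $\alpha$. If $g>5/9$, then $g(n-7)>(5n-7)/9$ for large $n$. This contradicts Proposition 1 as $\alpha\to0$. $\square$

## 6 Conclusion

Against a generic smooth motion, the false alarm exponent of Moisan and Stival holds up to thirteen matches for well-conditioned fundamental matrices, and fails from fourteen on. A criterion of the same form that is valid for all sizes must replace $\alpha$ by a quantity of order $\alpha^{5/9}$ in the worst generic case, and this order suffices.

Two questions remain open. The first is whether the upper bounds of Proposition 1 persist when matrices may approach rank one. The second is whether the constant of the corrected criterion can be estimated from the matches or from a physical model of the deformation, which would be needed to use it in ORSA.

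## Appendix

**Proof of Lemma 1.** Polynomials of degree at most 400 interpolate arbitrary 20-jets at any 19 distinct points. We use parametric transversality: if $\Psi(P,w)$ is a submersion, then for almost every $P$ the map $\Psi(P,\cdot)$ is transverse to any prescribed countable collection of submanifolds. In particular, it avoids semialgebraic sets whose codimension exceeds the dimension of $w$. Property (iv) is immediate.

*Ordinary points.* Consider the jets of $f_F$ at $N\le8$ distinct points where $(F\hat x)_{12}\ne0$. They depend submersively on $P$.

For $N=1$ there are at most $7+2$ parameters $(F,x)$. The exceptional set of (S1) has codimension $7+3$ among all jets, so it is avoided. Ordinary singular points are therefore simple with $\mu\le7$, in rank 2 and in rank 1. Eight such points would impose 24 conditions on at most 23 parameters, so there are at most seven.

Now impose transversality to all products of simple orbits. Moving the points adds the partial derivatives of $f_F$ to the tangent spaces given in (S1). Transversality then says that the $\partial_\xi f$ span the direct sum of the local algebras. This proves (i) when all singular points are ordinary.

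*Other singular points.* Suppose that $e$ is singular and $(F\hat e)_{12}=0$. The equation $f_F(e)=0$ gives $F\hat e=0$. Together with $\nabla f_F(e)=0$, it also gives $F^T\widehat{\varphi(e)}=0$. Therefore
$$f_F(e+z)=\big(\varphi(e+z)-\varphi(e)\big)^TMz,\tag{13}$$
where $M$ is the upper left $2\times2$ block of $F$ and has the same rank as $F$.

*Rank 2.* Here $e$ is the epipole, so it is unique. Nearby rank 2 matrices have the form
$$\hat y^TF\hat x=(y-\varphi(e)-b)^TM(x-e),$$
with seven parameters: $e\in\mathbb R^2$, $b\in\mathbb R^2$, and $M$ invertible up to scale.

Take the jet of $f_F(e+z)$, which lies in $\mathfrak m$, together with the jets at up to seven other points. This map is a submersion. Indeed, $b$ controls the linear part at $e$, the jet of $P$ at $e$ controls $\mathfrak m^2$, and the jets of $P$ at the other points control the rest. The exceptional set has codimension $9>7$ in $\mathfrak m$, so the singular point at $e$ is simple with $\mu\le7$.

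Transversality to products of orbits now says that parameter variations $\xi$ map onto the direct sum of $\mathfrak m/((f)+\mathfrak m\cdot(\nabla f))$ and the local algebras at the other singular points. This space has dimension $1+\sum_j\mu_j$. By (3), the map vanishes on the kernel of the differential of $(Z_1(e(\theta),\theta),\Lambda_1,\dots,\Lambda_N)$. That differential therefore has rank at least $1+\sum_j\mu_j$, which is the dimension of its target. The family is pointed versal, and (i) is proved.

*Rank 1.* After a rotation of $z=(u,v)$, formula (13) reads $u\,g(u,v)$, where $g$ is a linear form applied to $\varphi(e+z)-\varphi(e)$. There are four parameters, namely $e$ and two directions. The jet of $g$ in $\mathfrak m$ depends submersively on $P$, so it avoids sets of codimension 5. Let $j$ be the order of $g(0,v)$. The following cases remain.

- If $\nabla g(0)\neq0$, then $j\le5$, and $ug$ has type $A_{2j-1}$.
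- If $\nabla g(0)=0$ and $j=2$, then $g$ has type $A_k$ with $k\le3$, and $ug$ has type $D_{k+3}$.
- If $\nabla g(0)=0$, $j\ge3$ and the coefficient of $uv$ is non-zero, then $j\le4$, and $ug$ has type $D_{2j}$.
- Otherwise the coefficients of $u,v,v^2,uv$ vanish. Those of $u^2$ and $v^3$ then do not, and $ug$ has type $E_7$.

All these types have $\gamma\ge5/9$, which proves (ii).

*Common arcs.* If $F$ has rank 2, the polynomial $\hat y^TF\hat x$ is irreducible, and it divides $\hat y^TF'\hat x$ only if $F'$ is proportional to $F$. Otherwise the common zeros of these two polynomials in $\mathbb R^4$ have dimension at most 2.

The 19-tuples of matches that lie in such a common zero set, for some pair $(F,F')$, form a semialgebraic set of dimension at most $18+38$ in $\mathbb R^{76}$. Its codimension is at least 20. For almost every $P$, the map $(x_i)\mapsto(x_i,\varphi(x_i))$ on tuples of distinct points is transverse to its strata. The preimage then has dimension at most 18. A common arc would give a 19-dimensional submanifold of this preimage, which is impossible. This proves (iii). $\square$
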